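# Confidence Bounds in the Loewner Order for Large Noisy Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat A=A+\sigma Z/\sqrt n$, where $Z$ is a Wigner matrix with finite fourth moments, $\sigma$ is known, and $A$ is bounded and has a limiting spectral distribution. We determine all continuous functions $K$ for which $A\preceq K(\hat A)+o(1)$. They are generated by one explicit convex formula, which also gives the extreme eigenvalues of the error $A-f(\hat A)$ of every continuous shrinker $f$. The limiting spectrum is arbitrary and outliers are allowed. A subfamily of the bounds can be computed from the eigenvalues of $\hat A$ without deconvolution. It is complete when $A$ is allowed to have eigenvalues too weak to produce outliers. For GOE noise we prove that shrinkage is asymptotically minimax in operator norm for every continuous function of $A$. For denoising and for positive definite linear systems, the minimax risk is given by an explicit variational formula.

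## 1. Introduction

### 1.1 Problem and Assumptions

An unknown real symmetric $n\times n$ matrix $A_n$ is observed through $\hat A_n=A_n+\sigma n^{-1/2}Z_n$. Lolas and Ying (2021) found the best eigenvalue shrinkage for estimating $h(A_n)$ in Frobenius norm. Their analysis describes the diagonal of $h(A_n)$ in the eigenbasis of $\hat A_n$, and so controls the error in a typical direction.

It does not control the worst direction, or a direction chosen after seeing the data. That is what one needs to certify that $A_n$ is positive definite, to precondition it, or to solve $A_nx=b$ for every $b$. These tasks lead to one question: *for which functions $K$ is $K(\hat A_n)-A_n$ positive semidefinite?*

**Assumptions 1.1.**

1. $H$ is a compactly supported probability measure, and $\Sigma\supseteq\operatorname{supp}H$ is compact.
2. The $A_n$ are deterministic, their spectral distributions converge weakly to $H$, and $\max_i\operatorname{dist}(\lambda_i(A_n),\Sigma)\to0$. We write $\mathcal A(H,\Sigma)$ for this class of sequences. A sequence *fills* $\Sigma$ if its spectra converge to $\Sigma$ in Hausdorff distance.
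3. $Z_n$ is either a GOE matrix with off-diagonal variance 1, or the corner of an infinite symmetric array whose entries on and above the diagonal are i.i.d. with mean 0, variance 1 and finite fourth moment.
4. $\sigma$ is known. Dividing by it, we take $\sigma=1$.

The set $\Sigma$ records where outlying eigenvalues of $A_n$ may lie. They do not affect normalized Frobenius loss, but they matter here.

### 1.2 Contributions

Under these assumptions we prove the following.

1. A convex variational formula for the extreme eigenvalues of $A_n-f(\hat A_n)$ (Theorem 2.1). It yields all asymptotically valid continuous bounds on $A_n$ in the Loewner order (Theorem 3.1).
2. For GOE noise, shrinkage is asymptotically minimax over $\mathcal A(H,\Sigma)$ for estimating any continuous $h(A_n)$ in a weighted operator norm (Theorem 3.2). The risk is explicit for denoising and for positive definite linear systems (Corollary 3.1).
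3. A convex program that uses only the observed eigenvalues returns an estimate of $A_n$ and an asymptotically valid bound on its error. As a tuning parameter grows, it attains the minimax error whenever $\Sigma$ contains all locations that produce no outlier (Theorem 4.1).
4. An explicit solution for semicircular $H$, with a phase transition at signal-to-noise ratio one (Proposition 5.1).

We do not obtain convergence rates, or an explicit risk formula for general $h$.

### 1.3 Related Work

Nonlinear shrinkage for a general spectrum was developed for covariance matrices by Ledoit and Péché (2011) and Ledoit and Wolf (2012). For additive noise it was developed by Bun et al. (2016) and Lolas and Ying (2021). These papers treat losses that reduce to traces of one function of the signal times one function of the data. Operator norm and condition number losses were studied in spiked models, where the signal has bounded rank, by Donoho, Gavish and Johnstone (2018), Donoho and Ghorbani (2018) and Donoho and Feldman (2022).

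Theorem 2.1 is in the spirit of the formula of Lehner (1999) for the spectral edge of a *linear* expression in free variables. See Bandeira et al. (2024), Kunisky (2026) and Montanari and Saeed (2026) for recent developments. For a fixed polynomial $f$, linearization (Haagerup and Thorbjørnsen, 2005) describes the spectrum of $A-f(\hat A)$ implicitly, by a matrix equation whose size grows with the degree. Our formula is scalar and affine in $f$, which makes it possible to optimize over $f$.

The proofs use the integration by parts identities of Voiculescu (1998, 1999), applied in the manner of the loop equations of two-matrix models (Eynard and Orantin, 2005). They also use the spectral representation of rank-one perturbations (Liaw and Treil, 2009).

### 1.4 Organization of the Paper

Section 2 states the variational formula and Section 3 its statistical consequences. Section 4 treats unknown $H$. Section 5 solves an example. All proofs are in Section 6.

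## 2. Almost Sure Limits for the Extreme Eigenvalues of the Error

For a finite measure $\nu$ put $G_\nu(z)=\int(z-t)^{-1}\nu(dt)$. Values at real points are limits from the upper half-plane. Let $\mu$ be the free convolution of $H$ with the standard semicircle law. It is the limiting spectral distribution of $\hat A_n$. Set
$$\omega(z)=z-G_\mu(z),\qquad \psi(w)=w+G_H(w).$$

We use the following facts from Biane (1997) and Capitaine et al. (2011). The function $\omega$ is continuous on the closed upper half-plane, $\psi(\omega(z))=z$, and $\mu$ has density $\rho=\pi^{-1}\operatorname{Im}\omega$. When $\operatorname{Im}\omega(z)>0$,
$$\int\frac{H(da)}{|\omega(z)-a|^2}=1-\frac{\operatorname{Im}z}{\operatorname{Im}\omega(z)},\tag{2.1}$$
and otherwise this integral is at most 1. Finally, $\operatorname{Re}\omega$ is an increasing homeomorphism of $\mathbb R$ that maps $\operatorname{supp}\mu$ onto
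$$\Sigma_0=\operatorname{supp}H\cup\Big\{w\in\mathbb R:\int\frac{H(da)}{(w-a)^2}\ge1\Big\}.$$

Eigenvalues of $A_n$ in $\Sigma_0$ produce no outliers. The eigenvalues of $\hat A_n$ approach the set
$$S=\{t\in\mathbb R:\operatorname{Re}\omega(t)\in\Sigma\cup\Sigma_0\}.$$
We write $\xi(t)=2\operatorname{Re}\omega(t)-t$. On $\operatorname{supp}\mu$ this is the Frobenius-optimal shrinker of Bun et al. (2016).

**Definition 2.1.** A *mark* at $t\notin S$ is a real number $w\ne\omega(t)$ such that $\psi(w)=t$ and the closed interval between $w$ and $\omega(t)$ does not meet $\Sigma$.

A *certificate* is a positive measure $\nu=e(t)\,dt+\sum_jm_j\delta_{t_j}$ with two properties:

- $e$ is Hölder continuous, compactly supported, and positive on $S$;
- the sum is finite, and each $t_j\notin S$ carries a mark $w_j$.

Put $\theta=\xi$ on the continuous part of $\nu$, and $\theta=w_j+\omega(t_j)-t_j$ on the $j$th atom. Define
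$$\boxed{K^\pm_\nu(t)=\xi(t)\pm\left[\int\frac{\xi(t)-\theta(t')}{t-t'}\,\nu(dt')+\frac{\rho(t)}{e(t)}\,\big|1\pm G_\nu(t)\big|^2\right].}\tag{2.2}$$

These functions are continuous near $S$, because $\xi$ is locally Hölder continuous (Lemma 6.1).

**Theorem 2.1.** *Under Assumptions 1.1, for every continuous $f:\mathbb R\to\mathbb R$, almost surely*
$$\limsup_n\lambda_{\max}\big(A_n-f(\hat A_n)\big)\le\inf_\nu\max_S\,(K^+_\nu-f),$$
$$\limsup_n\lambda_{\max}\big(f(\hat A_n)-A_n\big)\le\inf_\nu\max_S\,(f-K^-_\nu),$$
*where $\nu$ ranges over certificates. If $(A_n)$ fills $\Sigma$, both limits exist and equality holds.*

**Remark 2.1.** The map $(z,e)\mapsto|z|^2/e$ is convex, so both infima are convex problems. The borderline choice $\nu=\mu$ gives $K^\pm_\nu(t)=t\pm2$ wherever $\rho>0$; to see this, take $Q=x$ in (6.5). That is the bound which uses only the norm of the noise.

## 3. Main Results

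### 3.1 All Confidence Bounds

Call a continuous $K$ an *upper bound* for $\mathcal A(H,\Sigma)$ if $A_n\preceq K(\hat A_n)+o(1)I$ almost surely for every sequence in the class. Lower bounds are defined similarly.

**Theorem 3.1.** *Under Assumptions 1.1, $K$ is an upper bound if and only if, for every $\epsilon>0$, some certificate satisfies $K_\nu^+\le K+\epsilon$ on $S$. It is a lower bound if and only if, for every $\epsilon>0$, some certificate satisfies $K_\nu^-\ge K-\epsilon$ on $S$.*

### 3.2 Optimal Estimation in Operator Norm

Let $h$ and $g>0$ be continuous near $\Sigma$. For a symmetric matrix $\Psi$ put
$$L(\Psi,A)=\big\|g(A)^{-1/2}\big(\Psi-h(A)\big)g(A)^{-1/2}\big\|_{op}.$$
The minimax risk over all estimators is
$$r_{h,g}(H,\Sigma)=\inf_{(\Psi_n)}\ \sup_{(A_n)\in\mathcal A(H,\Sigma)}\ \limsup_n\ \mathbb E\,L\big(\Psi_n(\hat A_n),A_n\big).$$

**Theorem 3.2.** *For GOE noise, this infimum is unchanged if it is restricted to $\Psi_n=f(\hat A_n)$, with $f$ bounded, continuous and independent of $n$. The same value is a lower bound for oracles that know $A_n$ but must commute with $\hat A_n$.*

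### 3.3 Denoising and Noisy Linear Systems

For $A\succ0$ and $h(t)=g(t)=1/t$, the loss is the worst relative error of $\Psi b$ as a solution of $Ax=b$:
$$L(\Psi,A)=\sup_{b\ne0}\frac{\|\Psi b-A^{-1}b\|_A}{\|A^{-1}b\|_A},\qquad\|x\|_A^2=x^\top Ax.$$

**Corollary 3.1.** *Assume GOE noise.*

1. *For $h(t)=t$ and $g=1$, the minimax risk is*
$$r(H,\Sigma)=\tfrac12\inf_{\nu,\nu'}\max_S\,(K^+_\nu-K^-_{\nu'}).\tag{3.1}$$
*It is approached by the shrinkers $(K^+_\nu+K^-_{\nu'})/2$.*

2. *For $\Sigma\subset(0,\infty)$ and $h(t)=g(t)=1/t$, the minimax risk is $(\kappa-1)/(\kappa+1)$, where*
$$\kappa=\inf\Big\{\max_S\,K^+_\nu/K^-_{\nu'}\ :\ K^-_{\nu'}>0\text{ on }S\Big\}.$$
*It is approached by the shrinkers $2/\big((1+\kappa)K^-_{\nu'}\big)$.*

## 4. Bounds without Recovery of the Spectrum

For a certificate without atoms, (2.2) depends on $H$ only through $G_\mu$, which can be estimated directly. If $\Sigma\supseteq\Sigma_0$ there are no marks, because $\psi$ is strictly increasing on each component of $\mathbb R\setminus\Sigma_0$. So atoms help only when one has prior knowledge that excludes eigenvalues from part of $\Sigma_0$.

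Let $\mathcal C_M$ be the compact convex set of nonnegative $M$-Lipschitz functions that vanish outside $[-M-1,M+1]$ and are at least $M^{-2}$ on $[-M,M]$.

**Algorithm 4.1 (Certified shrinkage).**

1. Input $\hat A_n$, with eigenvalues $\hat\lambda_i$, and $M>\|\hat A_n\|$. Put $\hat G(z)=n^{-1}\sum_i(z-\hat\lambda_i)^{-1}$.
2. Let $\eta_n$ be the smallest $\eta\ge1/n$ such that $|\hat G(z)-\hat G(z')|\le2|z-z'|^{1/3}$ whenever $\operatorname{Im}z,\operatorname{Im}z'\ge\eta$.
3. Set $\hat\xi(t)=t-2\operatorname{Re}\hat G(t+i\eta_n)$ and $\hat\rho(t)=-\pi^{-1}\operatorname{Im}\hat G(t+i\eta_n)$. Define $\hat K^\pm_e$ by (2.2), with $\nu=e\,dt$ and with $\hat\xi,\hat\rho$ in place of $\xi,\rho$.
4. Minimize $\frac12\max_i(\hat K^+_e-\hat K^-_{e'})(\hat\lambda_i)$ over $e,e'\in\mathcal C_M$.
5. Output the minimum $\hat r_n$ and the estimate $\hat\Psi_n=\frac12(\hat K^+_e+\hat K^-_{e'})(\hat A_n)$.

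**Theorem 4.1.** *Under Assumptions 1.1, fix $M>2+\max_{a\in\Sigma}|a|$. The following hold almost surely.*

1. *Uniformly in $e,e'\in\mathcal C_M$,*
$$\hat K^-_{e'}(\hat A_n)-o(1)I\preceq A_n\preceq\hat K^+_e(\hat A_n)+o(1)I.$$
*In particular $\|\hat\Psi_n-A_n\|_{op}\le\hat r_n+o(1)$.*

2. *$\limsup_n\hat r_n\le r(H,\Sigma\cup\Sigma_0)+\epsilon_M$, where $r$ is given by (3.1) and $\epsilon_M\to0$ as $M\to\infty$.*

The algorithm knows neither $H$ nor $\Sigma$. For GOE noise and large $M$, its limiting error is therefore arbitrarily close to the minimax value on each class with $\Sigma\supseteq\Sigma_0$.

## 5. An Explicit Solution

**Proposition 5.1.** *Let $H$ be the centered semicircle law of variance $v\ge0$, with $H=\delta_0$ if $v=0$. Put $c=v/(1+v)$ and $E=2\sqrt{1+v}$. Then $r(H,\operatorname{supp}H)=2\sqrt c$, and*
$$r(H,\Sigma_0)=\max_{\lambda\ge0}\left\{\left[\int\Big(\sqrt{c+\tfrac{\lambda}{E-t}}+\sqrt{c+\tfrac{\lambda}{E+t}}\Big)^2\mu(dt)\right]^{1/2}-\lambda\right\}.$$
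*The two risks coincide if and only if $v\ge1$. For $v=0$ we have $\Sigma_0=[-1,1]$ and $r(H,\Sigma_0)=\frac12+\frac1\pi$, attained by*
$$f(t)=\Big(\frac12+\frac1\pi\Big)\frac{t}{2+\sqrt{4-t^2}},\qquad|t|\le2.$$

So hidden eigenvalues cost nothing exactly when the signal variance is at least the noise variance. For $v=0$, any shrinker that sends the noise bulk to zero has worst-case error 1, while the optimum is about $0.818$.

## 6. Proofs

Inner products are linear in the second argument. Polynomials in $x,y$ are formal and noncommutative.

### 6.1 The Limiting Operators

**Lemma 6.1.** *On the closed upper half-plane, $|G_\mu(z)-G_\mu(z')|^3\le6|z-z'|$. Consequently $G_\mu$ converges uniformly when $H$ converges weakly with bounded support.*

*Proof.* Put $F(a)=(\omega(z)-a)^{-1}$, $F'(a)=(\omega(z')-a)^{-1}$ and $d=|G_\mu(z)-G_\mu(z')|$. Both functions have norm at most 1 in $L^2(H)$, so $d\le2$. From $\psi(\omega(z))=z$,
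$$z-z'=\big(\omega(z)-\omega(z')\big)\Big(1-\int FF'\,dH\Big).$$
The last factor has real part at least $\frac12\|F-\overline{F'}\|^2\ge\frac12d^2$. Hence $|z-z'|\ge\frac12(d-|z-z'|)d^2$, which gives the bound. The second claim follows by equicontinuity. ∎

**Fock spaces.** Given a bounded self-adjoint $X_0$ on a Hilbert space $\mathcal K$, set
$$\mathcal F(\mathcal K)=\bigoplus_{m\ge0}L^2(H)^{\otimes m}\otimes\mathcal K.$$
Let $x$ act as $X_0$ on $\mathcal K$, and as multiplication by the variable in the leftmost factor on the other summands. Put $\ell\zeta=1\otimes\zeta$, $s=\ell+\ell^*$, $y=x+s$ and $R_z=(z-y)^{-1}$.

For $\mathcal K=\mathbb C$ and $X_0=a$, call this space $\mathcal F_a$, and let $\chi_a$ be the state of the vector $1\in\mathbb C$. On $\mathcal F_a$ the operator $x$ is norm continuous in $a$. Every $\mathcal F(\mathcal K)$ is a direct integral of spaces $\mathcal F_a$ with $a\in\operatorname{spec}X_0$. We write $\|Q\|_\Sigma=\max_{a\in\Sigma}\|Q\|_{\mathcal F_a}$. An inequality holds *over $\Sigma$* if it holds on each $\mathcal F_a$, $a\in\Sigma$.

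The choice $\mathcal K=L^2(H)$ is the standard *tracial model* of a variable $x$ with law $H$ and a free semicircular variable $s$. The vector $1\in\mathcal K$ defines a faithful trace $\tau$ on the von Neumann algebra $\mathcal M$ they generate. We have $\mathcal F(L^2(H))=L^2(\mathcal M)$ and $\tau(\phi(x)Q)=\int\phi(a)\chi_a(Q)H(da)$. In general,
$$\mathcal F(\mathcal K)=\mathcal K\oplus\big(L^2(\mathcal M)\otimes\mathcal K\big),\qquad y=\begin{pmatrix}X_0&\ell^*\\ \ell&y\otimes1\end{pmatrix}.\tag{6.1}$$
Taking a Schur complement shows that $\chi_a(R_z)=(\omega(z)-a)^{-1}$ and that the spectrum of $y$ over $\Sigma$ is $S$.

**Integration by parts.** Let $\partial$ be the derivation with $\partial x=0$ and $\partial y=1\otimes1$. Write $\partial Q=\sum Q_1\otimes Q_2$ and $\nabla Q=\sum\tau(Q_1)Q_2$. Then (Voiculescu, 1998)
$$\tau(sQ)=(\tau\otimes\tau)(\partial Q).\tag{6.2}$$
Let $\Delta$ be the derivation with $\Delta y=0$ and $\Delta x=x\otimes1-1\otimes x$. Then
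$$\tau([x,y]Q)=(\tau\otimes\tau)(\Delta Q).\tag{6.3}$$
To check this, take a word $Q=q_1\cdots q_m$ and put $c_j=\tau(q_1\cdots q_j)\tau(q_{j+1}\cdots q_m)$. By (6.2), the left side is $\tau(s[Q,y])=\sum_{q_j=y}(c_{j-1}-c_j)$. Since $c_0=c_m$, this equals $\sum_{q_j=x}(c_j-c_{j-1})$, which is the right side.

Both identities extend to expressions containing resolvents of self-adjoint polynomials, with the usual rule for the derivative of an inverse. For this, approximate each resolvent by polynomials on a complex neighborhood of the spectrum and use Cauchy's formula.

**Wick words.** These are the polynomials $\phi(x)$ and, recursively, $W=\phi(x)(sW'-\nabla W')$ with $W'$ a Wick word. They span all polynomials, and they satisfy
$$\nabla W=\tau(\phi)W',\qquad\tau(R_zW)=\tau(R_z\phi)\,\tau(R_zW').\tag{6.4}$$
For the first identity, write $\nabla(\phi sW')=\tau(\phi)W'+\sum\tau(sW'_1\phi)W'_2$; by (6.2) the sum is $\nabla(\phi\nabla W')$. The second is (6.2) applied to $W'R_z\phi$.

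On $\mathcal F_a$, induction gives $W1=\phi\otimes W'1$. So $1$ is cyclic, and $\chi_a$ is determined by $\chi_a(\phi(x))=\phi(a)$ and by vanishing on all longer Wick words. In particular $\chi_a(Q)$ is a polynomial in $a$ and the moments of $H$.

The next lemma is a variant of Shlyakhtenko's appendix to Male (2012).

**Lemma 6.2.** *Suppose $H_k\to H$ weakly and $\max_{\operatorname{supp}H_k}\operatorname{dist}(\cdot,\Sigma)\to0$. The norm of a polynomial $Q$ in the tracial model of $H_k$ is at most $\|Q\|_\Sigma+o(1)$.*

*Proof.* Let $a_k,a$ be the quantile functions on $[0,1]$. After changing $a_k$ by $o(1)$ uniformly, we may assume that it takes values in $\Sigma$ and equals $a$ outside a set $B_k$ of measure $o(1)$.

On $\mathcal E=L^2[0,1]\oplus L^2(B_k)$ let $X=a\oplus a_k$. The vectors $u=1\oplus0$ and $u_k=1_{B_k^c}\oplus1$ have spectral measures $H$ and $H_k$. Let $X$ act on the first factor of $\mathcal T=\bigoplus_{m\ge1}\mathcal E^{\otimes m}$.

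Equipped with the creation operator of $u$, the space $\mathcal T$ is $\mathcal F(\mathcal K)$ with $\mathcal K=\mathcal E\oplus(\mathcal E_u^\perp\otimes\mathcal T)$. Here $\mathcal E_u\cong L^2(H)$ is the cyclic subspace of $u$. So $Q$ has norm at most $\|Q\|_\Sigma$ there. Equipped with the creation operator of $u_k$, the space contains the tracial model of $H_k$. The two creation operators differ in norm by $\|u-u_k\|\to0$. ∎

**Lemma 6.3.** *Let $Q$ be a self-adjoint polynomial in continuous functions of $x$ and of $y$. Almost surely, $\limsup\lambda_{\max}Q(A_n,\hat A_n)$ is at most the top of the spectrum of $Q$ over $\Sigma$. If $(A_n)$ fills $\Sigma$, the limit exists and equality holds.*

*Proof.* By uniform approximation, assume $Q$ is a polynomial. First take GOE noise. Fan, Sun and Wang (2021, Section 4.2) prove the following for bounded deterministic $A_n$ and any $\delta>0$. Almost surely for large $n$, the spectrum of $Q(A_n,\hat A_n)$ lies within $\delta$ of the spectrum of $Q$ in the tracial model of the spectral distribution of $A_n$. With Lemma 6.2 this gives the upper bound.

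If $(A_n)$ fills $\Sigma$ and $a\in\Sigma$, choose unit eigenvectors $u_n$ of $A_n$ whose eigenvalues tend to $a$. Gaussian integration by parts and concentration give $\langle u_n,Wu_n\rangle\to0$ for every Wick word that contains $s$. So the states of $u_n$ converge to $\chi_a$. Cyclicity gives the lower bound.

For general noise, truncation and the theorem of Bai and Yin (1988) reduce the problem to bounded entries. Fix self-adjoint matrices $b_0,b_1,b_2$. By the spectrum universality theorem of Brailovskaya and van Handel (2024), the spectrum of $b_0\otimes I+b_1\otimes A_n+b_2\otimes n^{-1/2}Z_n$ is almost surely at Hausdorff distance $o(1)$ from its GOE counterpart. Linearization (Mingo and Speicher, 2017, Chapter 10) transfers this to $Q$. ∎

### 6.2 Proofs for Section 2

We first construct the state of an eigenvector of $y$ with eigenvalue $t$.

**Lemma 6.4.** *Let $t\in\mathbb R$, let $w$ be $\overline{\omega(t)}$ or a mark at $t$, and put $\theta=w+\omega(t)-t$. There are self-adjoint $X,Y$, with norms locally bounded in $t$, and a unit vector $u$ with $Yu=tu$, such that $\varphi(Q)=\langle u,Q(X,Y)u\rangle$ has the following properties. Write $\varphi_t$ for the case $w=\overline{\omega(t)}$.*

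1. *$\varphi_t(Q)$ is locally $\frac13$-Hölder in $t$, and $\tau(QF(y))=\int\varphi_t(Q)F(t)\mu(dt)$ for bounded Borel $F$.*
2. *$\varphi(x)=\theta$, and*
$$\varphi\big((x-\theta)Q\big)=\int\frac{\varphi(Q)-\varphi_{t'}(Q)}{t-t'}\,\mu(dt')-\varphi(\nabla Q).\tag{6.5}$$

*Proof.* Write $\omega=\omega(t)$ and consider the positive measure
$$\alpha(da)=\frac{H(da)}{(w-a)(\omega-a)}.$$
If $w\ne\omega$, it has mass 1 because $\psi(w)=\psi(\omega)$. If $w=\omega$, it has mass at most 1, and we place the missing mass at $\omega$. In both cases $\int(w-a)\,d\alpha=G_H(\omega)=t-\omega$. So $\alpha$ has mean $\theta$.

Let $u=1\in L^2(\alpha)$ and $\mathcal K_1=L^2(\alpha)\ominus u$. Work on $\mathbb Cu\oplus\mathcal F(\mathcal K_1)$, with $\ell u=0$. Let $X$ be multiplication by the variable on $L^2(\alpha)$, and on the leftmost factor elsewhere. With $P=uu^*$, set
$$Y=tP+(1-P)X(1-P)+\ell+\ell^*.$$
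Then $Y-X=\ell+\ell^*+P(w-X)+(\omega-X)P$.

By (6.4), the limits $\tau^\pm(Q)=\tau(R_{t\pm i0}Q)$ exist and are continuous in $t$. We claim that
$$\ell^*Qu=(1-P)(\nabla Q)u,\qquad\varphi\big((w-x)Q\big)=\tau^+(Q)+\varphi(\nabla Q).\tag{6.6}$$
For $Q=\phi(x)$ this follows from the definition of $\alpha$. Suppose it holds for $W'$, and let $W=\phi(x)(sW'-\nabla W')$. The formula for $Y-X$ gives
$$Wu=\phi(X)\big[\ell W'u+\tau^+(W')u+\varphi(W')(\omega-X)u\big].\tag{6.7}$$
Applying $\ell^*$ gives $\tau(\phi)(1-P)W'u$. Applying $\langle u,(w-X)\,\cdot\,\rangle$ gives $\tau^+(\phi)\tau^+(W')+\tau(\phi)\varphi(W')$. By (6.4), these are the two claims for $W$.

Now let $w=\bar\omega$. Polynomial division by $(a-\omega)(a-\bar\omega)$ shows that the moments of $\alpha$ are polynomials in $t,\omega,\bar\omega$. By (6.7) the same is true of $\varphi_t(Q)$, so Lemma 6.1 gives Hölder continuity.

The induction also works with $w,\omega$ interchanged and $\tau^-$ in place of $\tau^+$. Subtracting the two versions gives $\tau^-(Q)-\tau^+(Q)=2\pi i\rho(t)\varphi_t(Q)$. Stieltjes inversion proves part 1.

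Consequently, for either kind of $w$,
$$\tau^+(Q)=G_\mu(t)\varphi(Q)-\int\frac{\varphi(Q)-\varphi_{t'}(Q)}{t-t'}\,\mu(dt').$$
Since $w=\theta+G_\mu(t)$, substituting this in (6.6) gives (6.5). ∎

**Proposition 6.1 (Validity).** *For every certificate, $x\preceq K^+_\nu(y)$ in the tracial model.*

*Proof.* We exhibit a sum of squares. If several atoms share a location, $K^+_\nu$ is affine in the division of mass among their marks. So we may assume that the $t_j$ are distinct. Under integrals against $\nu$, the symbol $\varphi_t$ at an atom denotes the state of its mark.

**Step 1: a rank-one perturbation.** Let $(X,Y',v)$ be the GNS representation of $\Phi=\int\varphi_t\,\nu(dt)$. The cyclic subspace of $Y'$ generated by $v$ is $L^2(\nu)$. The projection of $Q(X,Y')v$ onto it is the function $t\mapsto\varphi_t(Q)$.

Put $Y=Y'-vv^*$, and let $\nu_Y$ be its spectral measure at $v$. Then $G_{\nu_Y}=G_\nu/(1+G_\nu)$, so near $S$ the density of $\nu_Y$ is $e/|1+G_\nu|^2$. Therefore
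$$\mu=k\,\nu_Y,\qquad k=\rho\,|1+G_\nu|^2/e,$$
where $k$ is bounded and is set to zero off $\operatorname{supp}\mu$.

For a polynomial $p$, telescoping $Y'^m-Y^m$ gives $p(Y')v=(Up)(Y)v$, with
$$Up(t)=p(t)+\int\frac{p(t)-p(t')}{t-t'}\,\nu(dt').\tag{6.8}$$
So $U$ extends to a unitary from $L^2(\nu)$ to $L^2(\nu_Y)$. Formula (6.8) remains true $\mu$-a.e. for $p(t)=\varphi_t(Q)$. Indeed, we can approximate $p$ by polynomials both in $L^2(\nu)$ and in $C^{1/4}$ near $\operatorname{supp}\mu$. In particular, $\hat K=U\theta+k\in L^2(\nu_Y)$ equals $K^+_\nu$ $\mu$-a.e.

**Step 2: representing the trace.** Put $\zeta=\hat K(Y)v-Xv$. We claim that for every polynomial $Q$,
$$\tau(Q)=\langle\zeta,Q(X,Y)v\rangle.\tag{6.9}$$
There is a polynomial $\tilde Q$ with $Q=\tilde Q+\sum\tilde Q_1\Phi(\tilde Q_2)$, because the sum has lower degree in $y$. Telescoping gives $Q(X,Y)v=\tilde Q(X,Y')v$.

Let $p(t)=\varphi_t(\tilde Q)$. Since $\zeta=k(Y)v+\theta(Y')v-Xv$,
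$$\langle\zeta,Q(X,Y)v\rangle=\int Up\,d\mu-\int\varphi_t\big((x-\theta(t))\tilde Q\big)\,\nu(dt).$$
Insert (6.8) in the first term and (6.5) in the second. The two double integrals converge absolutely and cancel. What remains is $\tau(\tilde Q)+\Phi(\nabla\tilde Q)=\tau(Q)$, which proves (6.9).

**Step 3: positivity.** Take polynomials $K_m\to\hat K$ in $L^2(\nu_Y)$, and hence in $L^2(\mu)$. Apply (6.9) to $Q=bb^*(K_m(y)-x)$, where $b$ is any polynomial. In the limit,
$$\tau\big(b^*(K^+_\nu(y)-x)b\big)=\|b(X,Y)^*\zeta\|^2\ge0.\qquad∎$$

**Proposition 6.2 (Completeness).** *Let $K$ be a real polynomial such that $K(y)-x$ is positive and invertible over $\Sigma$. For every $\epsilon>0$ there is a certificate with $K^+_\nu\le K+\epsilon$ on $S$.*

*Proof.* By continuity in $a$, the hypothesis also holds over the closed $\delta$-neighborhood $\Sigma'$ of $\Sigma$, for some $\delta>0$. Let $S'\supseteq S$ correspond to $\Sigma'$. In this proof $c,C$ are positive constants, and $z$ ranges over a bounded part of the upper half-plane, with $\eta=\operatorname{Im}z$.

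Put $\Gamma=(K(y)-x)^{-1}$, so that $c\preceq\Gamma\preceq C$ over $\Sigma'$. Let $\gamma(y)$ be the conditional expectation of $\Gamma$ given $y$ in the tracial model. Then $c\le\gamma\le C$. Define
$$D(z)=\tau(\Gamma R_z)=G_{\gamma\mu}(z),\qquad q(z)=K(z)-\int\frac{K(z)-K(t)}{z-t}\,\gamma(t)\mu(dt).$$
The function $q$ is a real polynomial. Since $x\Gamma=K(y)\Gamma-1$,
$$\tau(x\Gamma R_z)=q-G_\mu-K(1-D).\tag{6.10}$$

**Step 1: a polynomial identity.** Apply (6.2) to $\Gamma R_z$ and use $s\Gamma=1+(y-K(y))\Gamma$. This gives
$$(1-D)G_\mu=\tau\big((q(y)-y)\Gamma R_z\big).$$
The right side differs from $(q(z)-z)D(z)$ by a real polynomial. Hence
$$(1-D)(q-\omega)=\Pi\tag{6.11}$$
for a real polynomial $\Pi$. Taking imaginary parts of $1-D=\Pi/(q-\omega)$ on the real axis gives $\gamma=\Pi/|q-\omega|^2$ $\mu$-a.e. Thus
$$c\,|q-\omega|^2\le\Pi\le C\,|q-\omega|^2\tag{6.12}$$
on $\operatorname{supp}\mu$. In particular $\Pi\not\equiv0$.

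The inequalities extend to all of $S'$. Let $t\in S'\setminus\operatorname{supp}\mu$ and $a=\omega(t)\in\Sigma'$. Replace $H$ by $H_j=(1-1/j)H+\delta_a/j$. By Lemma 6.2 the bounds on $\Gamma$ persist for large $j$, and $q_j,\Pi_j,\omega_j$ converge to $q,\Pi,\omega$. The point where $\operatorname{Re}\omega_j=a$ lies in $\operatorname{supp}\mu_j$ and tends to $t$. So (6.12) holds at $t$.

**Step 2: a second identity.** Write $R=R_z$, $I_a=\chi_a(R^*\Gamma R)$, $V_a=\chi_a(R^*\Gamma xR)$ and $I=\int I_a\,H(da)$. Apply (6.3) to $Q=R\,\phi(x)R^*\Gamma R$, using
$$R[x,y]R=[x,R],\qquad\Delta\phi=\phi\otimes1-1\otimes\phi,\qquad\Delta\Gamma=\Gamma x\otimes\Gamma-\Gamma\otimes x\Gamma.$$
Since $\phi$ is arbitrary, for $H$-a.e. $a$ we get
$$V_a-aI_a=\frac{I}{\omega-a}-G_\mu I_a+DV_a-\tau(x\Gamma R)I_a.$$
The same perturbation $H_j$ extends this to every $a\in\Sigma'$.

We have $\chi_a(R^*R)=\operatorname{Im}\omega/(\eta|\omega-a|^2)$ and $\tau(R^*R)=\operatorname{Im}\omega/\eta-1\ge c$. So $I$ is comparable to $\operatorname{Im}\omega/\eta$. It follows that $\beta_a=|\omega-a|^2I_a/I$ lies in $[c,C]$ and that $|\omega-a|^2|V_a|/I\le C$. Using (6.10), for $a\in\Sigma'$ we obtain
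$$(q(z)-a)\,\beta_a=\overline{\omega(z)}-a+O(|1-D(z)|),\qquad\int\frac{\beta_a\,H(da)}{|\omega(z)-a|^2}=1.\tag{6.13}$$

**Step 3: we may assume $q\ne\omega$ on $S$.** Suppose that $t_0\in S$ and $q(t_0)=\omega(t_0)=a_0$. Then $a_0$ is real.

If $\operatorname{dist}(a_0,\Sigma)\ge\delta$, then $\int(a_0-a)^{-2}H(da)=1$. This integral is strictly convex in each gap of $\operatorname{supp}H$, so there are only finitely many candidates for $t_0$. When $K$ is replaced by $K+\lambda$, the value $q(t_0)$ is real analytic in $\lambda\ge0$ and tends to infinity. So an arbitrarily small $\lambda$ excludes all these candidates, and we make this replacement.

If $\operatorname{dist}(a_0,\Sigma)<\delta$, then $t_0$ is interior to $S'$. By (6.12), $\Pi$ vanishes to at least second order at $t_0$. Take $z=t_0+i\eta$. Since $\operatorname{Im}(1-D)=\eta I\ge c\eta$, identity (6.11) gives $|q(z)-\omega(z)|\le C\eta$. Hence
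$$|\omega(z)-a_0|\le C\eta\le C\operatorname{Im}\omega(z).\tag{6.14}$$
On the real axis near $t_0$, (6.11) and (6.12) give $|1-D|\le C|q-\omega|$ almost everywhere, and the right side tends to 0 at $t_0$. Since $D$ is the Poisson integral of its boundary values, $D(z)\to1$ as $\eta\to0$.

Now (6.13) shows that $\beta_a\to1$ for $a\ne a_0$. By (6.14), $|\omega(z)-a|^{-2}\le C(a_0-a)^{-2}$, which is $H$-integrable. Dominated convergence in (6.13) yields $\int|\omega(z)-a|^{-2}H(da)\to1$. But (2.1) and (6.14) bound this integral by $1-c$. So this case cannot occur.

**Step 4: the measure $\nu$.** We now have $\Pi>0$ on $S$. Let $\nu$ be the spectral measure at $1$ of the perturbation of multiplication by $t$ on $L^2(\gamma\mu)$ by the rank-one operator $11^*$. Then
$$1+G_\nu=\frac1{1-D}=\frac{q-\omega}{\Pi}.$$
So $\nu$ has the Hölder density $e=\rho/\Pi$, together with finitely many atoms at points $t_j\notin S$ where $D(t_j)=1$.

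Put $w_j=q(t_j)$ and let $z\to t_j$ in (6.13). We find
$$\frac{\omega(t_j)-a}{w_j-a}\in[c,C]\ \text{ for }a\in\Sigma,\qquad\int\frac{H(da)}{(w_j-a)(\omega(t_j)-a)}=1.$$
By the first relation, the closed interval between $w_j$ and $\omega(t_j)$ misses $\Sigma$. The second gives $\psi(w_j)=t_j$. It also gives $w_j\ne\omega(t_j)$, since $\omega(t_j)\notin\Sigma_0$. So $w_j$ is a mark.

Consider $F=(q-G_\mu)(1+G_\nu)-K$. By (6.10), $F=\tau(x\Gamma R_z)/(1-D)$, so $F$ is analytic off $\operatorname{supp}\nu$ and vanishes at infinity. Its residue at $t_j$ is $m_j(w_j-G_\mu(t_j))=m_j\theta(t_j)$. On $\operatorname{supp}\mu$ its imaginary part is $\operatorname{Im}(t\omega-\omega^2)/\Pi=-\pi\xi e$. Hence $F=G_{\theta\nu}$.

The integral in (2.2) equals $\xi G_\nu-G_{\theta\nu}$, and $\xi+G_\mu=\bar\omega$ on $\mathbb R$. Therefore
$$K(t)=\xi(t)+\int\frac{\xi(t)-\theta(t')}{t-t'}\,\nu(dt')+\Pi(t)\,|1+G_\nu(t)|^2,\qquad t\in S.\tag{6.15}$$

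**Step 5: making the density positive.** Fix any certificate $\nu_0$. For $0<p<1$, the measure $(1-p)\nu+p\nu_0$ is a certificate. We have $\rho/e=\Pi$ where $\rho>0$, and the last term of (2.2) vanishes where $\rho=0$. So convexity and (6.15) give
$$K^+_{(1-p)\nu+p\nu_0}\le(1-p)K+pK^+_{\nu_0}\quad\text{on }S.$$
Let $p\to0$. ∎

*Proof of Theorem 2.1.* Reflecting $A_n$ and $Z_n$ interchanges the two statements, so we prove the first. By Lemma 6.3, it suffices to show that the top of the spectrum of $x-f(y)$ over $\Sigma$ equals $\inf_\nu\max_S(K^+_\nu-f)$. Both sides are 1-Lipschitz in $f$ for the uniform norm on $S$, so assume $f$ is a polynomial. Proposition 6.2, applied to $K=f+\lambda$, shows that the infimum is at most the top of the spectrum.

For the converse, let $\nu$ be a certificate and $K$ a polynomial with $K>K^+_\nu$ on $S$. Choose $H_k\to H$ with $\operatorname{supp}H_k=\Sigma$. The sets $\Sigma_0(H_k)$ eventually lie in any given neighborhood of $\Sigma\cup\Sigma_0$. By Lemma 6.1, $\operatorname{supp}\mu_k$ therefore eventually lies in any given neighborhood of $S$.

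Keep $e$, the masses and the marks, and move $t_j$ to $\psi_k(w_j)$. For large $k$ this is a certificate for $H_k$. By Lemma 6.1 its bound converges to $K^+_\nu$ uniformly near $S$. Proposition 6.1 now gives $x\preceq K(y)$ in the tracial model of $H_k$. Hence
$$\chi^{(k)}_a\big(b^*(K(y)-x)b\big)\ge0$$
for every $a\in\Sigma$ and every polynomial $b$. Letting $k\to\infty$ and using cyclicity, we get $x\preceq K(y)$ over $\Sigma$. ∎

### 6.3 Proofs for Section 3

*Proof of Theorem 3.1.* The class contains sequences that fill $\Sigma$: place $o(n)$ eigenvalues on finer and finer nets. Apply Theorem 2.1 with $f=K$. ∎

**Lemma 6.5.** *An element of $\mathcal M$ that commutes with $y$ is a bounded Borel function of $y$.*

*Proof.* Let $\rho(t)>0$, and let $Y_t,u$ be as in Lemma 6.4. By (6.1), an eigenvector $(k,\zeta)$ of $Y_t$ in $u^\perp=\mathcal F(\mathcal K_1)$ with eigenvalue $t$ satisfies $((t-y)\otimes1)\zeta=1\otimes k$. Since $\int(t-t')^{-2}\mu(dt')=\infty$, we get $k=0$. Since $\mu$ has no atoms, $\zeta=0$. So $\ker(Y_t-t)=\mathbb Cu$.

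Let $Q$ be a polynomial. By the mean ergodic theorem and Lemma 6.4, its projection in $L^2(\mathcal M)$ onto the elements commuting with $y$ has squared norm
$$\lim_{T\to\infty}\frac1T\int_0^T\tau(Q^*e^{iry}Qe^{-iry})\,dr=\int\|1_{\{t\}}(Y_t)Qu\|^2\mu(dt)=\int|\varphi_t(Q)|^2\mu(dt).$$
This is also the squared norm of its projection onto the functions of $y$. So the two projections agree. ∎

*Proof of Theorem 3.2.* Put
$$r^*=\inf_f\big\|g(x)^{-1/2}(f(y)-h(x))g(x)^{-1/2}\big\|_\Sigma,$$
where $f$ is bounded and continuous. By Lemma 6.3, shrinkers achieve risk arbitrarily close to $r^*$. We prove the matching lower bound.

Fix a small $\epsilon>0$ and put $\beta=\sqrt{1-\epsilon}$. Let $\tilde\Sigma$ be a closed neighborhood of $\Sigma$, of radius tending to 0 with $\epsilon$, that contains $\beta\Sigma$ in its interior. It is a finite union of intervals. Let $H_1$ be the law of $\beta x$, let $H_2$ be uniform on $\tilde\Sigma$, and put $\tilde H=(1-\epsilon)H_1+\epsilon H_2$. Tildes refer to this measure.

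**Step 1: an oracle yields a Borel shrinker.** Take $(A_n)\in\mathcal A(\tilde H,\tilde\Sigma)$, and work on the almost sure event that all mixed moments of $A_n,\hat A_n$ converge. Suppose that, along a subsequence, matrices $\Psi_n$ commuting with $\hat A_n$ have loss at most $r'$. They are then bounded.

Along a further subsequence, $n^{-1}\operatorname{tr}\Psi_nQ(A_n,\hat A_n)$ converges for every polynomial $Q$. The limit is bounded by a constant times $\tilde\tau(|Q|)$. So it equals $\tilde\tau(bQ)$ for a self-adjoint $b\in\tilde{\mathcal M}$, which commutes with $\tilde y$. By Lemma 6.5, $b=F(\tilde y)$. Testing against $QQ^*$ gives
$$\pm\big(F(\tilde y)-h(\tilde x)\big)\preceq r'g(\tilde x).\tag{6.16}$$

**Step 2: compression makes it continuous.** Build the Fock spaces for $\tilde H$ on $\mathcal E_1\oplus\mathcal E_2=L^2((1-\epsilon)H_1)\oplus L^2(\epsilon H_2)$. This only enlarges the tracial algebra. Then (6.16) holds on $\tilde{\mathcal F}_a$ for Lebesgue-a.e. $a\in\tilde\Sigma$.

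Let $P$ project onto the tensors with all factors in $\mathcal E_1$. It commutes with $\tilde x$. Its range is $\mathcal F_{a/\beta}$, on which $\tilde x$ and $\tilde y$ compress to $\beta x$ and $\beta y$. Splitting a tensor at its rightmost factor in $\mathcal E_2$ identifies the orthogonal complement with $\tilde{\mathcal F}(\mathcal E_2)\otimes\mathcal F_{a/\beta}$. The Schur complement formula gives
$$P(z-\tilde y)^{-1}P=(\omega_1(z)-\beta y)^{-1},\qquad\omega_1(z)=z-\epsilon\,G_{H_2}(\tilde\omega(z)).$$
Hence $PF(\tilde y)P=f(y)$, where $f(\lambda)=\int F\,d\pi_\lambda$ and the probability measure $\pi_\lambda$ is defined by $G_{\pi_\lambda}=(\omega_1-\beta\lambda)^{-1}$.

Let $\lambda$ range over the spectrum of $y$ over $\tilde\Sigma/\beta$. We check that $\pi_\lambda$ is absolutely continuous.

- We have $|G_{\pi_\lambda}(z)|\le\operatorname{dist}(z,\operatorname{supp}\tilde\mu)^{-1}$. So $\pi_\lambda$ lives on $\operatorname{supp}\tilde\mu$.
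- Where $\tilde\rho>0$ we have $\operatorname{Im}\omega_1>0$. There $\pi_\lambda$ has a density that is continuous in $\lambda$.
- At any other $t\in\operatorname{supp}\tilde\mu$, the number $w=\tilde\omega(t)$ is real. It lies outside $\tilde\Sigma$, because $\int(w-a)^{-2}H_2(da)$ is finite, and so it solves $\int(w-a)^{-2}\tilde H(da)=1$. There are finitely many such points. At each of them (2.1) gives $\operatorname{Im}\omega_1(t+i\eta)/\eta\to\infty$, so none is an atom.

By Scheffé's lemma, $f$ is continuous. Compressing (6.16) and using continuity in $a$, we get $\pm(f(y)-h(\beta x))\preceq r'g(\beta x)$ over $\Sigma$. Therefore $r'\ge r^*-o(1)$ as $\epsilon\to0$.

**Step 3: arbitrary estimators.** Apply Fatou's lemma and let $\epsilon=\epsilon_n$ tend to 0 slowly. This gives $(A_n)\in\mathcal A(H,\Sigma)$ on which every commuting oracle has expected loss at least $r^*-o(1)$.

For any estimator $\Psi$ with finite maximal risk on the orthogonal orbit of $A_n$, form the Hunt–Stein average $\bar\Psi(Y)=\int O^\top\Psi(OYO^\top)O\,dO$. It is equivariant, so it commutes with $Y$. Convexity of the loss and invariance of the GOE give
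$$\sup_O\ \mathbb E\,L\big(\Psi(OA_nO^\top+n^{-1/2}Z_n),\,OA_nO^\top\big)\ge\mathbb E\,L\big(\bar\Psi(\hat A_n),A_n\big).$$
The class is closed under conjugation, which completes the proof. ∎

*Proof of Corollary 3.1.* For part 1, $\|f(y)-x\|_\Sigma\le r'$ means that $f-r'$ is a lower bound and $f+r'$ is an upper bound. Apply Theorem 3.1.

For part 2, a suitable constant $f$ has loss below 1. A loss of at most $r'<1$ is equivalent to $f>0$ on $S$ together with
$$(1-r')/f(y)\preceq x\preceq(1+r')/f(y)\quad\text{over }\Sigma.$$
Theorem 3.1 then gives $\kappa\le(1+r')/(1-r')$. Conversely, suppose $0<K^-_{\nu'}$ and $K^+_\nu\le\kappa'K^-_{\nu'}$ on $S$. Then $f=2/((1+\kappa')K^-_{\nu'})$ satisfies the display with $r'=(\kappa'-1)/(\kappa'+1)$. ∎

### 6.4 Proofs for Section 4

*Proof of Theorem 4.1.* For fixed $\eta>0$, the function $\hat G-G_\mu$ and its derivative tend to 0 uniformly on $\{\operatorname{Im}z\ge\eta\}$, almost surely. Since $6^{1/3}<2$, Lemma 6.1 implies $\eta_n\to0$. For $\eta\ge\eta_n$,
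$$|\hat G(t+i\eta_n)-G_\mu(t)|\le|\hat G(t+i\eta)-G_\mu(t+i\eta)|+4\eta^{1/3}.$$
So $\hat\xi\to\xi$ and $\hat\rho\to\rho$ uniformly. The difference quotients of $\hat\xi$ and $\xi$ are bounded by $1+4|t-t'|^{-2/3}$. Hence $\hat K^\pm_e\to K^\pm_e$ uniformly on $[-M,M]$ and over $e\in\mathcal C_M$.

Each $e\in\mathcal C_M$ is a certificate, since $S\subset(-M,M)$. The functions $K^\pm_e$ form a compact subset of $C[-M,M]$. Theorem 3.1, applied to a finite net, proves part 1.

For part 2, choose certificates that nearly attain $r(H,\Sigma\cup\Sigma_0)$. They have no atoms, and the set $S$ is the same as for $\Sigma$. Mollifying their densities changes the bounds arbitrarily little on $S$.

Add to each density $M^{-2}$ times the trapezoid that equals 1 on $[-M,M]$ and vanishes outside $[-M-1,M+1]$. For large $M$ the results lie in $\mathcal C_M$, and the bounds change by $O(1/M)$ on $S$. The eigenvalues of $\hat A_n$ approach $S$ by Lemma 6.3, so part 2 follows. ∎

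### 6.5 Proofs for Section 5

*Proof of Proposition 5.1.* Here $\mu$ is the semicircle law on $[-E,E]$, and $\xi(t)=ct$ on that interval. The operator $b=x-cy$ is semicircular with variance $c$, and it is free from $y$. The conditional expectation of $x-f(y)$ given $b$ is $b$ plus a constant. So $\|x-f(y)\|\ge2\sqrt c$, with equality for $f(t)=ct$. This proves the first formula.

Now take $\Sigma=\Sigma_0$, so that $S=[-E,E]$ and there are no marks. In Step 4 of Proposition 6.2, $\nu$ then has no atoms, so $D<1$ on $(E,\infty)$. Its mass is $\int\gamma\,d\mu$. Thus (6.15) becomes
$$K(t)=ct+c\int\gamma\,d\mu+\frac1{\gamma(t)},\qquad\text{with}\quad\int\frac{\gamma(t)\mu(dt)}{E-t}\le1.$$
Conversely, let $\gamma$ be positive and Hölder and satisfy this constraint strictly. Then $1-G_{\gamma\mu}$ has no zeros in the closed upper half-plane. Define $\nu$ by $1+G_\nu=(1-G_{\gamma\mu})^{-1}$. The mixing argument of Step 5 shows that the displayed $K$ is an upper bound.

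Adding the reflected statement, we obtain
$$2r(H,\Sigma_0)=\inf\Big\{T+c\int(\gamma_++\gamma_-)\,d\mu\ :\ \frac1{\gamma_+}+\frac1{\gamma_-}\le T,\ \ \int\frac{\gamma_\pm\,d\mu}{E\mp t}\le1\Big\}.$$

Put $a_\pm=c+\lambda/(E\mp t)$ and $J(\lambda)=\int(\sqrt{a_+}+\sqrt{a_-})^2d\mu$. By the constraints and Cauchy–Schwarz, the objective is at least
$$T+\int(a_+\gamma_++a_-\gamma_-)\,d\mu-2\lambda\ \ge\ T+\frac{J(\lambda)}T-2\lambda\ \ge\ 2\sqrt{J(\lambda)}-2\lambda.$$

Let $\lambda$ maximize the right side, and take
$$T=\sqrt{J(\lambda)},\qquad\gamma_\pm=\frac{\sqrt{a_+}+\sqrt{a_-}}{T\sqrt{a_\pm}}.$$
Both constraint integrals equal $(\sqrt J)'(\lambda)$. This is at most 1, and it equals 1 if $\lambda>0$. So equality holds throughout. Truncating $\gamma_\pm$ from above and multiplying by $1-\epsilon$ makes them admissible, and changes $1/\gamma_\pm$ arbitrarily little in the uniform norm. This proves the second formula.

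The function $\sqrt J$ is concave and $\sqrt{J(0)}=2\sqrt c$. For $v>0$, its derivative at 0 is $c^{-1/2}G_\mu(E)=v^{-1/2}$. So the maximum is attained at $\lambda=0$ exactly when $v\ge1$.

For $v=0$ we have $J(\lambda)=(2+4/\pi)\lambda$, and the maximum is $\frac12+\frac1\pi$. The midpoint of the two bounds is $\frac12(1/\gamma_+-1/\gamma_-)$, which is the stated shrinker. ∎
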